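\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dom}{\mathcal C}
\newcommand{\Yi}{\mathcal Y}

\title{\textbf{Post-retirement investment and consumption with a minimum guarantee: a short proof of classical solvability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Dadashi's decumulation problem in a Black--Scholes market with positive interest rate and Sharpe ratio. The loss is quadratic, consumption is confined to an interval, the risky fraction lies in $[0,L]$, and the terminal wealth has a guaranteed minimum. Assuming that the guarantee and the minimum consumption rate are nonnegative and not both zero, we give a short proof that the value function is the unique classical solution of the Hamilton--Jacobi--Bellman (HJB) equation and that there is a unique optimal strategy, given in feedback form. The linear dual equation is solved by a mixture of put prices, from which all its required properties are read off. For $L$ above an explicit threshold, the rest is calculus and It\^o's formula. For smaller $L$, where the linear dual equation can fail to describe the problem, the same argument applies to a nonlinear dual equation, whose regularity we obtain from the Evans--Krylov theorem.
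\end{abstract}

\section{\textbf{Introduction}}

In this work we revisit the problem, studied by Dadashi \cite{Da}, of a retiree who invests and draws down a pension fund until a fixed annuitization date. The retiree has targets for the consumption rate and for the final wealth, and both quantities must stay above prescribed floors. The main theorem of \cite{Da} gives a unique classical solution of a linear dual equation, with precise monotonicity and decay properties. From it, the value function is deduced to be the unique classical solution of the HJB equation, and the optimal feedback strategy is obtained.

The proof in \cite{Da}, which follows Di Giacinto et al.\ \cite{DG1}, has many stages. The value function is first shown to be convex, continuous and the unique viscosity solution. The dual equation is then solved by Perron's method, its solution is regularized, and its decay is derived from exit probabilities and a theorem on the preservation of convexity. Finally, a constant of integration has to be identified at the lower boundary.

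We need none of these stages. We write down the solution of the dual equation (Theorem \ref{dualthm}). A Legendre transform turns it into the classical solution of the HJB equation (Theorem \ref{classical}). Completing a square then identifies this solution with the value function and gives the unique optimal strategy (Theorem \ref{verif}). The standing assumptions are listed in \eqref{ass}; in particular, the two floors are not both zero.

One point requires care. In \cite{Da} the risky fraction is limited to $[0,L]$, but the linear dual equation is derived by minimizing the Hamiltonian without the bound $L$. We show that this is legitimate when $L$ is at least an explicit number $L_0$, and that it fails for small $L$ (Remark \ref{cap}). To obtain the theorem for every $L>0$, we construct in the Appendix a substitute for the explicit solution. Only this construction uses PDE regularity theory.

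The method has well-known sources. Representing optimal wealth as the price of optimal payments is the martingale approach of Karatzas et al.\ \cite{KLS} and Cox and Huang \cite{CH}. Lakner and Nygren \cite{LN} apply it with floors on consumption and terminal wealth. Put options appear for a quadratic loss with a terminal floor in Bielecki et al.\ \cite{BJPZ} and, for the present model with fixed consumption and no running cost, in Di Giacinto et al.\ \cite{DG2}. Bian et al.\ \cite{BMZ} construct classical solutions from the heat kernel and a Legendre transform, for unbounded utilities and cone constraints; our use of the strong maximum principle for strict concavity comes from their paper. Federico et al.\ \cite{FGG} obtain regularity from a dual control problem with a semilinear equation, and Guan et al.\ \cite{GSX} use the dual transformation for a mean-variance problem with different borrowing and saving rates. The dual processes that we use for the bound $L$ are those of Cvitani\'c and Karatzas \cite{CK}. Ren et al.\ \cite{RWWY} treat a related time-homogeneous model with floors. Our contribution is the short route to the theorem of \cite{Da}, together with the observation that the floors make the nonlinear dual equation nondegenerate.

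The paper is arranged as follows. Section 2 describes the market and Section 3 the control problem. Section 4 solves the dual equation and the HJB equation, and proves the verification theorem. Section 5 concludes, and the Appendix treats the case $L<L_0$.

\section{The Market Model}

The market has a risk-less asset with rate $r$ and a risky asset following a geometric Brownian motion with volatility $\sigma$ and drift $r+\sigma\beta$, driven by a Brownian motion $B$. A strategy on $[t,T]$ is a process $\pi=(\pi^1,\pi^2)$ with values in $[0,L]\times[C_2,C_1]$, progressively measurable for the augmented filtration of $(B_s-B_t)_{s\ge t}$. Here $\pi^1$ is the risky fraction and $\pi^2$ is the consumption rate. The wealth solves
\begin{equation}\label{wealth}
dX_s=(rX_s+\beta\theta_s-\pi^2_s)\,ds+\theta_s\,dB_s,\qquad X_t=x,\qquad \theta_s:=\sigma\pi^1_sX_s .
\end{equation}
As the controls are bounded, this linear equation has a unique solution, with moments of all orders. We write $\ell=\sigma L$.

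\section{Optimal Control Problem}

Let $F$ be the target and $S$ the guarantee for the terminal wealth, and let $a$ be the price of a unit annuity at time $T$. The discount factor $\eta_t$ combines the interest rate and a bounded mortality rate; we use only that it is positive and Lipschitz on $[0,T]$. Put $\lambda=\eta_T/a^2$. A strategy is \emph{admissible} if $X_T\ge S$ a.s., and the value function $V(t,x)$ is the infimum over admissible strategies of
\[
J(t,x;\pi)=\E\Big[\kappa\int_t^T\eta_s(C_1-\pi^2_s)^2ds+\lambda(F-X_T)^2\Big].
\]
Throughout the paper, the parameters are finite and
\begin{equation}\label{ass}
r,\sigma,\beta,\kappa,a,L>0,\qquad 0\le S<F,\qquad 0\le C_2\le C_1,\qquad S+C_2>0 .
\end{equation}
The present values of the floors and of the targets are
\[
S(t)=Se^{-r(T-t)}+C_2\int_t^Te^{-r(s-t)}ds,\qquad F(t)=Fe^{-r(T-t)}+C_1\int_t^Te^{-r(s-t)}ds .
\]
Note that $S(t)>0$ for $t<T$. We set
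\[
D(t)=F(t)-S(t),\qquad m(t)=\kappa(C_1-C_2)^2\int_t^T\eta_s\,ds+\lambda(F-S)^2 .
\]
As in \cite{Da}, the problem is posed on $\Dom=\{0\le t\le T,\ S(t)\le x\le F(t)\}$. We write $\Dom^\circ=\{0\le t<T,\ S(t)<x<F(t)\}$.

For $y\ge0$, the conjugates of the two losses are
\[
U(t,y)=\min_{C_2\le u\le C_1}\{\kappa\eta_t(C_1-u)^2+uy\},\qquad
\Phi(y)=\min_{x\ge S}\{\lambda(F-x)^2+xy\}.
\]
They are concave in $y$ and vanish at $y=0$. Their derivatives are the minimizers
\[
c(t,y)=\Big(C_1-\frac{y}{2\kappa\eta_t}\Big)\vee C_2,\qquad \Psi(y)=\Big(F-\frac{y}{2\lambda}\Big)\vee S .
\]
Testing the endpoints gives
\begin{equation}\label{Ubound}
\begin{aligned}
U(t,y)&\le\min\{C_1y,\ C_2y+\kappa\eta_t(C_1-C_2)^2\},\\
\Phi(y)&\le\min\{Fy,\ Sy+\lambda(F-S)^2\},
\end{aligned}
\end{equation}
and for large $y$ each function equals the second entry of its minimum.

Given a progressively measurable $b$ with values in $[0,\beta]$, we consider the dual process
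\begin{equation}\label{Y}
dY_s=-Y_s\big(\rho(b_s)\,ds+b_s\,dB_s\big),\qquad \rho(b):=r+\ell(\beta-b).
\end{equation}
For $b\equiv\beta$ it is a multiple of the state price density $\Lambda_\tau=e^{-(r+\beta^2/2)\tau-\beta B_\tau}$.

\begin{lem}\label{budget}
If $\pi$ is admissible, $X_t=x$ and $Y_t=y>0$, then
\begin{equation}\label{bud}
\E\Big[\int_t^T\pi^2_sY_s\,ds+X_TY_T\Big]\le xy,
\end{equation}
with equality if $(\beta-b)(\ell X-\theta)\equiv0$. Moreover, $(\pi^2,X_T)$ determines $X$ and $\theta$.
\end{lem}

\begin{proof}
Since $\pi^2\ge0$, a solution of \eqref{wealth} that becomes negative stays negative. Hence $X\ge0$ and $\theta\le\ell X$. Now \eqref{bud} follows from
\[
d(XY)+\pi^2Y\,ds=-(\beta-b)(\ell X-\theta)Y\,ds+(\theta-bX)Y\,dB .
\]
For $b\equiv\beta$, the process $XY+\int\pi^2Y\,ds$ is a martingale. So $(\pi^2,X_T)$ determines $X$, and hence its diffusion coefficient $\theta$.
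\end{proof}

\section{\textbf{The HJB Equation}}

Let $\mathcal A^\pi=(rx+\beta\theta-\pi^2)\partial_x+\frac12\theta^2\partial_x^2$, where $\theta=\sigma\pi^1x$. The HJB equation is
\begin{equation}\label{HJB}
v_t+\min_{\pi\in[0,L]\times[C_2,C_1]}\big\{\mathcal A^\pi v+\kappa\eta_t(C_1-\pi^2)^2\big\}=0\qquad\text{in }\Dom^\circ,
\end{equation}
with the conditions
\begin{equation}\label{BC}
\begin{aligned}
&\text{(i)}\ \ v(T,x)=\lambda(F-x)^2, &&\text{(ii)}\ \ v(t,S(t))=m(t),\\
&\text{(iii)}\ \ v_x(t,F(t))=0\ \ (t<T),\qquad &&\text{(iii$'$)}\ \ v(t,F(t))=0 .
\end{aligned}
\end{equation}
A \emph{classical solution} is a solution in $C(\Dom)\cap C^{1,2}(\Dom^\circ)$.

\subsection{The dual equation}

In \cite{Da}, the domain is mapped onto a rectangle by
\begin{equation}\label{z}
z=S+G(t)(x-S(t)),\qquad G(t)=\frac{F-S}{D(t)} .
\end{equation}
With $q(t)=(C_1-C_2)/D(t)$ we have $G'=(q-r)G$ and $S'(t)=rS(t)-C_2$. After these substitutions, the dual equation of \cite[Section 4.3]{Da} reads
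\begin{equation}\label{geq}
\begin{gathered}
g_t+\tfrac12\beta^2y^2g_{yy}+(\beta^2-q)yg_y-q(g-S)+G\,[c(t,Gy)-C_2]=0,\\
g(t,0)=F,\qquad g(T,y)=\Psi(y).
\end{gathered}
\end{equation}
We solve it by means of the price of the payments $c$ and $\Psi$,
\[
w^0(t,y)=\E\Big[\int_t^T\Lambda_{s-t}\,c(s,y\Lambda_{s-t})\,ds+\Lambda_{T-t}\Psi(y\Lambda_{T-t})\Big].
\]

\begin{thm}\label{dualthm}
Problem \eqref{geq} has exactly one bounded solution in the class $C([0,T]\times[0,\infty))\cap C^{1,2}([0,T)\times(0,\infty))$, namely
\[
g(t,y)=S+G(t)\big[w^0(t,G(t)y)-S(t)\big].
\]
There is a constant $K$ such that, for $t<T$ and $y>0$,
\begin{equation}\label{gest}
S<g<F,\qquad g-S\le Ky^{-2},\qquad 0<-yg_y\le Ky^{-2}.
\end{equation}
In particular, $g\to S$ and $y^2g_y\to0$ as $y\to\infty$, uniformly in $t$, and the inverse $[g(t,\cdot)]^{-1}(z)\le\sqrt{K/(z-S)}$ is integrable at $S$.
\end{thm}

\begin{proof}
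Let $p(\tau,y)=\E[\Lambda_\tau(1-y\Lambda_\tau)^+]$. This is a Black--Scholes put price. It satisfies $p(0,y)=(1-y)^+$ and, for $\tau,y>0$,
\[
p_\tau=\mathcal Lp,\qquad \mathcal L:=\tfrac12\beta^2y^2\partial_y^2+(\beta^2-r)y\partial_y-r,
\]
\[
p_y=-\E[\Lambda_\tau^2;\,y\Lambda_\tau<1],\qquad
y^2p_{yy}=\frac{e^{-r\tau}}{\beta\sqrt\tau}\,\varphi\Big(\frac{(r-\beta^2/2)\tau-\log y}{\beta\sqrt\tau}\Big),
\]
where $\varphi$ is the standard normal density. Both $p$ and $-yp_y$ are positive and at most $\E[\Lambda_\tau;\,y\Lambda_\tau<1]$. Therefore
\begin{equation}\label{pest}
0<p,\ -yp_y\ \le\ \min\{e^{-r\tau},\ y^{-2}\,\E\Lambda_\tau^{-1}\}.
\end{equation}
Also, $y^2p_{yy}$ and $p_\tau$ are $O(\tau^{-1/2})$ on $(0,T]$, uniformly in $y$.

The functions $\Psi-S$ and $c-C_2$ are put payoffs, with strikes $k=2\lambda(F-S)$ and $k_s=2\kappa\eta_s(C_1-C_2)$. Hence
\begin{equation}\label{puts}
w^0(t,y)-S(t)=(F-S)\,p\Big(T-t,\frac yk\Big)+(C_1-C_2)\int_t^Tp\Big(s-t,\frac y{k_s}\Big)ds,
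\end{equation}
where the last term is absent if $C_1=C_2$. Since $\tau^{-1/2}$ is integrable, we may differentiate under the integral. As $\mathcal L$ commutes with dilations, $w^0$ is continuous on $[0,T]\times[0,\infty)$, is $C^{1,2}$ for $t<T$ and $y>0$, and satisfies
\begin{equation}\label{w0eq}
w^0_t+\mathcal Lw^0+c=0,\qquad w^0(t,0)=F(t),\qquad w^0(T,y)=\Psi(y).
\end{equation}
The chain rule, with $G'=(q-r)G$ and $G(T)=1$, turns \eqref{w0eq} into \eqref{geq}. Inserting \eqref{pest} in \eqref{puts} gives \eqref{gest}, the bound $g<F$ following from $g_y<0$.

Finally, let $u$ be the difference of two bounded solutions. Let $Z$ solve $dZ=(\beta^2-q)Z\,ds+\beta Z\,dB$ with $Z_t=y>0$. By It\^o's formula, $e^{-\int_t^sq}u(s,Z_s)$ is a bounded martingale. It vanishes at $T$, so $u(t,y)=0$.
\end{proof}

\subsection{Classical solution}

Define
\begin{equation}\label{W0}
W^0(t,y)=\int_0^yw^0(t,\zeta)\,d\zeta=\E\Big[\int_t^TU(s,y\Lambda_{s-t})\,ds+\Phi(y\Lambda_{T-t})\Big]
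\end{equation}
and
\[
L_0=\frac\beta\sigma\,\sup_{0\le t<T}\frac{D(t)}{S(t)}\in(0,\infty].
\]
For $P>0$ and $Q\in\mathbb R$, the maximum
\begin{equation}\label{Ham}
\mathcal H(P,Q)=\max_{0\le b\le\beta}\big\{\tfrac12b^2Q-\rho(b)P\big\}
\quad\text{is attained only at}\quad b=\frac{\beta\ell P}{\max\{\ell P,-\beta Q\}} .
\end{equation}
Thus $\mathcal H$ has the locally Lipschitz gradient $(-\rho(b),\frac12b^2)$.

\begin{prop}\label{dualprop}
There is a function $W\in C([0,T]\times[0,\infty))$ with $W(T,\cdot)=\Phi$ such that $W$ and $w:=W_y$ belong to $C^{1,2}([0,T)\times(0,\infty))$, $w_y<0$ there, and
\begin{gather}
W^0(t,y)\le W(t,y)\le\min\{yF(t),\ yS(t)+m(t)\},\label{sandwich}\\
W_t+\mathcal H(yW_y,\,y^2W_{yy})+U=0 .\label{Weq}
\end{gather}
If $L\ge L_0$, one can take $W=W^0$.
\end{prop}

\begin{proof}
Let $L\ge L_0$. The bounds \eqref{sandwich} for $W^0$ follow from \eqref{Ubound} and $\E\Lambda_\tau=e^{-r\tau}$. Since $w^0_t$ is bounded for $t$ away from $T$, we can integrate \eqref{w0eq} over $(0,y)$ and get
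\[
W^0_t+\tfrac12\beta^2y^2W^0_{yy}-ryW^0_y+U=0 .
\]
By \eqref{pest} and \eqref{puts}, $0<-\beta yw^0_y\le\beta D(t)\le\ell S(t)<\ell w^0$. So the maximizer in \eqref{Ham} is $b=\beta$, and the last equation is \eqref{Weq}. The case $L<L_0$ is proved in the Appendix.
\end{proof}

By \eqref{W0} and dominated convergence, $W^0/y\to F(t)$ as $y\to0$, and $W^0-yS(t)\to m(t)$ as $y\to\infty$. Hence \eqref{sandwich} and concavity give
\begin{equation}\label{limits}
w(t,0+)=F(t),\qquad w(t,\infty)=S(t),\qquad W(t,y)-yS(t)\uparrow m(t)\ \text{ as }y\uparrow\infty .
\end{equation}
So, for $t<T$, the function $w(t,\cdot)$ has a decreasing inverse $\Yi(t,\cdot)$ from $(S(t),F(t))$ onto $(0,\infty)$. By the implicit function theorem, $\Yi\in C^{1,2}(\Dom^\circ)$.

Let $\hat b(t,y)$ be the maximizer in \eqref{Weq}; it equals $\beta$ if $L\ge L_0$. Put $\hat\theta=-\hat b\,yw_y$. From \eqref{Ham},
\begin{equation}\label{slack}
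\hat\theta=\min\{\ell w,-\beta yw_y\},\quad (\beta-\hat b)(\ell w-\hat\theta)=0,\quad \rho(\hat b)w+\hat b\hat\theta=rw+\beta\hat\theta ,
\end{equation}
the third identity being a restatement of the second.

\begin{thm}\label{classical}
The function $h(t,x)=\sup_{y\ge0}\{W(t,y)-xy\}$ belongs to $C(\Dom)\cap C^{1,3}(\Dom^\circ)$ and satisfies \eqref{HJB} and all the conditions \eqref{BC}. It is the only classical solution that satisfies (i), (ii) and one of (iii), (iii$'$). In $\Dom^\circ$ we have $h_x<0<h_{xx}$. For $t<T$, the derivative $h_x$ extends continuously by $0$ to $x=F(t)$ and tends to $-\infty$ as $x\downarrow S(t)$. The minimum in \eqref{HJB} is attained at
\begin{equation}\label{feedback}
P^1=\Big(-\frac{\beta h_x}{\sigma xh_{xx}}\Big)\wedge L,\qquad P^2=\Big(C_1+\frac{h_x}{2\kappa\eta_t}\Big)\vee C_2 .
\end{equation}
\end{thm}

\begin{proof}
\emph{The equation.} In $\Dom^\circ$ the supremum is attained at $y=\Yi(t,x)$, so
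\[
h_t=W_t(t,y),\qquad h_x=-y,\qquad h_{xx}=-1/w_y(t,y).
\]
This gives the interior regularity and the signs. The minimum in \eqref{HJB} is attained at $\pi^2=c(t,y)$ and $\theta=\hat\theta(t,y)$, which is \eqref{feedback}. By \eqref{slack} and \eqref{Weq}, the left side of \eqref{HJB} equals
\[
W_t-\frac{\hat\theta^2}{2w_y}-y(rw+\beta\hat\theta)+U=W_t+\tfrac12\hat b^2y^2w_y-\rho(\hat b)yw+U=0 .
\]

\emph{The boundary.} For $x\in[S,F]$ we have $\Phi(y)-xy\le\lambda(F-x)^2$, with equality at $y=2\lambda(F-x)$. This is (i). Conditions (ii) and (iii$'$) follow from \eqref{limits} and \eqref{sandwich}. By Dini's theorem, $\eps_N:=\max_t\{m(t)+NS(t)-W(t,N)\}\to0$ as $N\to\infty$. For $y\ge N$ and $(t,x)\in\Dom$,
\[
W(t,y)-xy\le m(t)-(x-S(t))N\le W(t,N)-xN+\eps_N .
\]
Thus $h$ is the uniform limit of the continuous functions $\max_{0\le y\le N}\{W-xy\}$, and $h\in C(\Dom)$. Since $\Yi(t,x)<\eps$ exactly when $x>w(t,\eps)$, the limits of $h_x=-\Yi$, and with them (iii), follow from \eqref{limits} and the continuity of $w$.

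\emph{Uniqueness.} Let $h_1,h_2$ be classical solutions with the same conditions. Put $\phi=F(t)-x-M(T-t)$, with $M$ so large that $(\partial_t+\mathcal A^\pi)\phi\ge1$ on $\Dom$ for all $\pi$. Let $u=h_1-h_2+\eps\phi$ with $\eps>0$. At a maximum point of $u$ in $\Dom^\circ$ we would have $(\partial_t+\mathcal A^\pi)u\le0$ for all $\pi$, whereas the minimizer $\pi$ for $h_2$ gives $(\partial_t+\mathcal A^\pi)u\ge\eps$. Under (iii), no point $(t,F(t))$ with $t<T$ is a maximum point either, because $u_x=-\eps$ there. So $u$ attains its maximum where $h_1=h_2$. Letting $\eps\to0$ gives $h_1\le h_2$, and equality follows by symmetry.
\end{proof}

\subsection{Verification theorem}

\begin{thm}\label{verif}
We have $V=h$ on $\Dom$. For $t<T$ the optimal strategy exists and is unique up to null sets. It is $(0,C_2)$ if $x=S(t)$ and $(0,C_1)$ if $x=F(t)$. If $(t,x)\in\Dom^\circ$, it is $\pi^*_s=(P^1,P^2)(s,X^*_s)$, where $X^*$ is the unique solution of the closed loop equation, that is, of \eqref{wealth} with the feedback \eqref{feedback}.
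\end{thm}

\begin{proof}
Let $(t,x)\in\Dom^\circ$ and $y=\Yi(t,x)$. The function $\hat b$ is bounded and locally Lipschitz in $y$. So \eqref{Y}, with $b_s=\hat b(s,Y_s)$ and $Y_t=y$, has a unique strong solution on $[t,T)$, and this solution has a positive limit $Y_T$. Put $X^*_s=w(s,Y_s)$. Differentiating \eqref{Weq} in $y$ gives
\[
w_t+\tfrac12\hat b^2y^2w_{yy}+(\hat b^2-\rho(\hat b))yw_y-\rho(\hat b)w+c=0 .
\]
By It\^o's formula and \eqref{slack}, with $c$ and $\hat\theta$ evaluated at $(s,Y_s)$,
\[
dX^*=(rX^*+\beta\hat\theta-c)\,ds+\hat\theta\,dB .
\]
This is the closed loop equation. Its solution is unique, because \eqref{feedback} is locally Lipschitz in $x$ on $\Dom^\circ$ and $(s,X^*_s)\in\Dom^\circ$ for $s<T$. As $s\uparrow T$, the concave functions $W(s,\cdot)$ converge to the $C^1$ function $\Phi$, so their derivatives converge locally uniformly. Hence $X^*_T=\Psi(Y_T)\ge S$, and $\pi^*$ is admissible.

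Since $0\le w\le F(t)$ and $0\le W\le yF(t)$, It\^o's formula and \eqref{Weq} also give
\[
W(t,y)=\E\Big[\int_t^TU(s,Y_s)\,ds+\Phi(Y_T)\Big].
\]
Now let $\pi$ be any admissible strategy. As $\pi^{2,*}_s=c(s,Y_s)$ and $X^*_T$ minimize the quadratics that define $U$ and $\Phi$,
\begin{align*}
\kappa\eta_s(C_1-\pi^2_s)^2+\pi^2_sY_s&\ge U(s,Y_s)+\kappa\eta_s(\pi^2_s-\pi^{2,*}_s)^2,\\
\lambda(F-X_T)^2+X_TY_T&\ge\Phi(Y_T)+\lambda(X_T-X^*_T)^2 .
\end{align*}
Integrating and using \eqref{bud}, we obtain
\[
J(t,x;\pi)\ge W(t,y)-xy+\E\Big[\kappa\int_t^T\eta_s(\pi^2_s-\pi^{2,*}_s)^2ds+\lambda(X_T-X^*_T)^2\Big].
\]
For $\pi=\pi^*$ every step is an equality, by \eqref{slack}. So $V(t,x)=W(t,y)-xy=h(t,x)$, and every optimal strategy has the same consumption and terminal wealth as $\pi^*$. By Lemma \ref{budget} it has the same $X$ and $\theta$. It also has the same $\pi^1$, since $X^*>0$ before $T$.

If $x=S(t)$, then \eqref{bud} with $b\equiv\beta$ forces $\pi^2=C_2$ and $X_T=S$. The strategy $(0,C_2)$ achieves this, at cost $m(t)$. If $x=F(t)$, the strategy $(0,C_1)$ has zero cost, and zero cost forces $\pi^2=C_1$ and $X_T=F$. In both cases uniqueness follows from Lemma \ref{budget}. At $t=T$, the equality $V=h$ is condition (i).
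\end{proof}

The map \eqref{z} is smooth, and affine and increasing in $x$. So Theorems \ref{classical} and \ref{verif} give the result in the coordinates of \cite{Da}.

\begin{cor}
Under \eqref{ass}, the value function $\widehat V(t,z)=V(t,x)$ belongs to
\[
C([0,T]\times[S,F])\cap C^{0,1}([0,T)\times(S,F])\cap C^{1,3}([0,T)\times(S,F)).
\]
It is the unique classical solution of the transformed HJB equation, with either the Neumann or the Dirichlet condition at $z=F$, and $\widehat V_z(t,S+)=-\infty$ for $t<T$. If $L\ge L_0$, the truncation at $L$ in \eqref{feedback} is inactive and, for $t<T$,
\[
\widehat V(t,z)=m(t)-\int_S^z[g(t,\cdot)]^{-1}(\zeta)\,d\zeta .
\]
\end{cor}

\begin{rem}\label{cap}
The last formula, which \cite{Da} states without a condition on $L$, does need one. By \eqref{puts}, the untruncated fraction $-\beta yw^0_y/(\sigma w^0)$ tends to $\beta(F-\Psi(y))/(\sigma\Psi(y))$ as $t\uparrow T$, for $0<y<k$. Letting $y\uparrow k$ shows that it exceeds $L$ somewhere whenever $\sigma LS<\beta(F-S)$. In that case the function built from $g$ does not solve \eqref{HJB}. If $S,C_2>0$ and $C_1/C_2\le F/S$, then $L_0=\beta(F-S)/(\sigma S)$, so the threshold is sharp. For the parameters simulated in \cite{Da}, $L_0=50/9$.
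\end{rem}

\section{\textbf{Conclusions}}

The linear dual equation of the decumulation problem is solved by the mixture of puts \eqref{puts}, and one elementary estimate for a put gives its monotonicity and decay. Under \eqref{ass}, classical solvability and the unique optimal strategy follow from Proposition \ref{dualprop} by a Legendre transform and a budget inequality. That proposition is explicit for $L\ge L_0$, and it rests on standard parabolic regularity for $L<L_0$.

\section{\textbf{Appendix}}

\textbf{Proof of Proposition \ref{dualprop} for $L<L_0$.} We use three general results.

\begin{itemize}
\item[(A)] Consider a finite-horizon diffusion control problem with a compact control set and no state constraint, whose coefficients and payoffs are continuous and uniformly Lipschitz in the state. Its value function is a viscosity solution of its Bellman equation \cite[Section 4.3]{Ph}.

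\item[(B)] Let $\mathcal F(t,y,M)$ be convex in $M$, with difference quotients in $M$ between two positive constants. Let $\mathcal F/(1+|M|)$ be H\"older continuous in $(t,y)$, uniformly in $M$. Then continuous viscosity solutions of $u_t+\mathcal F(t,y,u_{yy})=0$ in an open rectangle belong to $C^{1+\alpha/2,2+\alpha}_{\rm loc}$ for some $\alpha>0$. This is the Evans--Krylov theorem in the form of \cite[Theorems 1.1 and 4.13]{Wa}.

\item[(C)] For a solution $u\in C^{1+\alpha/2,2+\alpha}_{\rm loc}$ of a linear uniformly parabolic equation, the $C^{1+\alpha/2,2+\alpha}$ norm on compact subsets is bounded in terms of $\sup|u|$, the parabolicity constant, and the $C^{\alpha/2,\alpha}$ norms of the coefficients and the source \cite[Chapter 3]{Fr}.
\end{itemize}

Extend $\eta$ as a constant to $t<0$, so that $t=0$ is an interior time. Define
\[
W(t,y)=\sup_b\,\E\Big[\int_0^{T-t}U(t+s,Y_s)\,ds+\Phi(Y_{T-t})\Big],
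\]
where $b$ ranges over the progressively measurable processes with values in $[0,\beta]$, and $Y$ solves \eqref{Y} with $Y_0=y$. Clearly $W(T,\cdot)=\Phi$.

\medskip
\emph{Step 1. Bounds.} The choice $b\equiv\beta$ gives $W\ge W^0$. Since $\rho\ge r$, we have $\E Y_s\le ye^{-rs}$, and \eqref{Ubound} gives the upper bound in \eqref{sandwich}. The functions $U$ and $\Phi$ are Lipschitz, $Y$ is linear in $y$, and $\E|Y_s-Y_{s'}|\le Ky|s-s'|^{1/2}$ uniformly in $b$. Hence $W$ is, locally, Lipschitz in $y$ and $\frac12$-H\"older in $t$.

\medskip
\emph{Step 2. $W$ is concave and $W+D(t)\,y\log y$ is convex in $y$.} Equation \eqref{Y} is linear in the pair $(Y,bY)$. So a convex combination of two dual processes is a dual process, whose control is a weighted average of the two controls. As $U$ and $\Phi$ are concave, so is $W$. In particular, \eqref{limits} holds.

Next, $-yc_y\le C_1-C_2$ and $-y\Psi'\le F-S$ almost everywhere. So, for each $M>0$, the functions
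\[
U(s,yM)+(C_1-C_2)M\,y\log y,\qquad \Phi(yM)+(F-S)M\,y\log y
\]
are convex in $y$. Fix $b$ and take $M=Y_s/y$, which does not depend on $y$ and has mean at most $e^{-rs}$. It follows that the payoff of $b$ plus $D(t)\,y\log y$ is convex, and this passes to the supremum.

Consequently $w=W_y$ exists, is locally Lipschitz in $y$, and satisfies $w\ge S(t)$. Comparing $w$ with a difference quotient of step $\delta$ gives, locally,
\[
|w(t,y)-w(t',y)|\le K\big(\delta+|t-t'|^{1/2}/\delta\big).
\]
The choice $\delta=|t-t'|^{1/4}$ shows that $w$ is locally H\"older in $(t,y)$.

\medskip
\emph{Step 3. $W\in C^{1,2}$.} By (A), with the payoffs extended linearly to $y<0$, the function $W$ is a viscosity solution of \eqref{Weq}. Fix a compact rectangle in $\{t<T,\ y>0\}$, and let $b_0>0$ be the minimum of $\beta\wedge(\ell S(t)/D(t))$ on it. We claim that, in its interior, $W$ is also a viscosity solution of $u_t+\mathcal F(t,y,u_{yy})=0$, where
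\[
\mathcal F(t,y,M)=\max_{b_0\le b\le\beta}\big\{\tfrac12b^2y^2M-\rho(b)\,y\,w(t,y)\big\}+U(t,y).
\]
Indeed, every test function $\phi$ has $\phi_y=w$ at the contact point. If $\phi$ touches from below, the inequality $\phi_t+\mathcal H+U\le0$ survives when the range of $b$ is reduced. If $\phi$ touches from above, Step 2 gives $-y\phi_{yy}\le D(t)$ and $\phi_y\ge S(t)$. The maximizer in \eqref{Ham} is then at least $b_0$, so the reduction changes nothing. This proves the claim. By Step 2, $\mathcal F$ satisfies the hypotheses of (B). Hence $W$ is locally of class $C^{1+\alpha/2,2+\alpha}$, and \eqref{Weq} holds classically.

\medskip
\emph{Step 4. $w\in C^{1,2}$.} Subtracting \eqref{Weq} from its dilate, we see that $u=[W(t,e^\delta y)-W(t,y)]/\delta$ solves
\[
u_t+A_\delta\,y^2u_{yy}-R_\delta\,yu_y+[U(t,e^\delta y)-U(t,y)]/\delta=0 .
\]
Here $A_\delta$ and $R_\delta$ are the averages of $\frac12b^2$ and $\rho(b)$ along the segment joining the two arguments of $\mathcal H$, with $b$ given by \eqref{Ham}. Locally, and uniformly for small $\delta$, the coefficients and the source are H\"older continuous, $A_\delta$ is bounded away from zero, and $u$ is bounded. By (C) and the Arzel\`a--Ascoli theorem, the limit $yw$ of $u$ as $\delta\to0$ is of class $C^{1,2}$.

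\medskip
\emph{Step 5. $w_y<0$.} We know that $w_y\le0$. Suppose that $w_y(t_0,y_0)=0$ with $t_0<T$. By \eqref{Ham}, the maximizer is $b=\beta$ near this point, and so $w_t+\mathcal Lw+c=0$ there. Since $c$ is nonincreasing in $y$, for small $\delta>0$ the function
\[
\Gamma_\delta=[w(t,y)-w(t,e^\delta y)]/\delta
\]
satisfies $(\partial_t+\mathcal L)\Gamma_\delta\le0$ on a fixed rectangle $R=[t_0,t_0+\eps]\times[y_0-\eps,y_0+\eps]$. Let $Z$ be the geometric Brownian motion with generator $\mathcal L+r$ and $Z_{t_0}=y_0$, and let $\tau$ be the exit time of $(s,Z_s)$ from $R$. By It\^o's formula, for $s\ge t_0$,
\[
\Gamma_\delta(t_0,y_0)\ge\E\big[e^{-r(s\wedge\tau-t_0)}\,\Gamma_\delta(s\wedge\tau,Z_{s\wedge\tau})\big].
\]
As $\delta\to0$, $\Gamma_\delta$ converges uniformly on $R$ to $-yw_y\ge0$. Hence $w_y(s,Z_s)=0$ a.s.\ on $\{s<\tau\}$. For $t_0<s<t_0+\eps$, the killed process has a positive density on $(y_0-\eps,y_0+\eps)$, so $w_y=0$ on $R$ by continuity. The zero set of $w_y(t_0,\cdot)$ is therefore open as well as closed, and $w(t_0,\cdot)$ is constant. This contradicts \eqref{limits}. \qed

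\end{document}
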